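# Exact Minimax Risk for Functional Response Regression under Two-Directional Basis Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study function-on-function linear regression when the row norms and the column norms of the basis coefficient matrix lie in $\ell_p$ and $\ell_q$ balls, $0<p,q<2$. The response basis is orthonormal, and the noise scores are white Gaussian with known variance. Under conditions on the dictionary size and the design, we find the minimax risk with its exact constant and attain it adaptively. For unit balls with $p=q=1$ the risk is asymptotic to $(2^{2/3}/3)\sigma^{2/3}$, where $\sigma$ is the noise level of the least squares estimator. In this case, with $J$ functions in each basis, $J=\sigma^{-4/3}$ is a threshold. Polynomially below it, an explicit estimator attains the constant. When $J$ is a higher power of $1/\sigma$ and the design is isotropic, selecting rows and then columns loses a power of $J$, whatever the penalties. In the same range, every estimator of coordinate degree $D^2\le\log^2J$ has risk of order at least $(\sigma^2\log J/D)^{1/3}$. A search with $O(J^{2D+2})$ operations attains this order.

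Keywords: Functional linear regression, basis selection, minimax lower bound, Pinsker constant, low-degree estimators

## 1. Introduction

Consider the regression of a random curve $Y$ on a random curve $X$,

$$Y(t)=\mu_Y(t)+\int_0^1\alpha(s,t)(X(s)-\mu_X(s))\,ds+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$

and let the coefficient function have an expansion in two working bases,

$$\alpha(s,t)=\sum_{k=1}^{J_K}\sum_{m=1}^{J_M}a_k^m\phi_k(s)\psi_m(t).\tag{1.2}$$

Write $\mathbf a_k$ and $\mathbf a^m$ for the rows and columns of $A=(a_k^m)$. Han and Shin penalize both the row norms and the column norms. They select rows first and columns second, and obtain $\sqrt n$-consistency when a bounded number of rows and columns are nonzero.

We ask how far this can be extended when the two penalties are merely bounded at the true coefficient. Let

$$\Theta=\Big\{A:\ \sum_k\|\mathbf a_k\|^p\le R_1^p,\ \ \sum_m\|\mathbf a^m\|^q\le R_2^q\Big\},\qquad 0<p,q<2.\tag{1.3}$$

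The class $\Theta_1$, given by $p=q=R_1=R_2=1$, bounds the two group lasso terms of their criterion. For white Gaussian noise scores, and under conditions on the dictionary size and the design, we determine the minimax risk over $\Theta$ up to a factor $1+o(1)$. It is slower than the parametric rate and has no logarithmic factor. For $\Theta_1$ and isotropic designs, we show that the two-step procedure misses this risk by a polynomial factor in large dictionaries. We also bound how much of the loss can be recovered with limited computation.

Minimax rates under exact row and column sparsity were found by Ma and Wu (2015a), and with a rank constraint by Yang et al. (2016) and Ma et al. (2014). The order of our risk can be anticipated from these results by truncation, but its constant cannot. Sparsity organized in one direction is treated by Lounici et al. (2011), Klopp and Tsybakov (2015) and Li et al. (2022). An inequality of Littlewood (1930) places $\Theta_1$ inside an entrywise $\ell_{4/3}$ ball. The theory of Donoho and Johnstone (1994) for that ball then gives a bound with an extra factor $(\log J)^{1/3}$. Ma and Wu (2015b) found polynomial computational gaps for sparse submatrices in other losses. Our question about computation concerns this remaining logarithmic factor in squared error. To our knowledge, the exact constant and the lower bounds for restricted estimators below are new.

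Our filter and our Bayes lower bound follow Pinsker (1980). The aggregation step is due to Leung and Barron (2006) and Dalalyan and Salmon (2012). Enumerating small seed sets is an idea of Alon et al. (1998), used for sparse principal components by Ding et al. (2024). The last lower bound adapts the cumulant method of Schramm and Wein (2022) and the dual method of Sohn and Wein (2025) to coordinate degree (Kunisky, 2024).

Section 2 defines the estimators and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses their scope.

## 2. Methodology

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, with $\epsilon$ independent of $X$. All risks are conditional on the covariates. Put $\zeta_k^i=\langle X_i-\bar X,\phi_k\rangle$ and $[Z]_k^i=\zeta_k^i$. Then

$$Y_i=\mu+\sum_{k,m}a_k^m\zeta_k^i\psi_m+\epsilon_i$$

with an unknown intercept function $\mu$. Let $l_Z>0$ be the smallest eigenvalue of $n^{-1}ZZ^\top$. We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, $J=\max(J_K,J_M)\ge2$ and $L=\log J$. Throughout, we assume that

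(C1) the $\psi_m$ are orthonormal, and the scores $\langle\epsilon,\psi_m\rangle$, $m\le J_M$, are independent $N(0,\nu)$ variables with $\nu$ known. They are independent of the part of $\epsilon$ orthogonal to $\psi_1,\dots,\psi_{J_M}$.

White noise is also the setting of the simulations of Han and Shin.

The least squares estimator is $\breve B=(ZZ^\top)^{-1}ZH^\top$, where $[H]_m^i=\langle Y_i-\bar Y,\psi_m\rangle$. The columns of $\breve B-A$ are independent $N(0,\nu(ZZ^\top)^{-1})$ vectors. Define

$$\sigma^2=\nu/(nl_Z).$$

Adding an independent $N(0,\sigma^2I-\nu(ZZ^\top)^{-1})$ vector to each column of $\breve B$ gives

$$W=A+\sigma\xi,\tag{2.1}$$

where $\xi$ has independent standard normal entries. Our estimators are functions of $W$. Averaging over the added noise removes the randomization and does not increase the risk.

### 2.1. Two-directional shrinkage

For nonnegative vectors $u$ and $v$, consider the filter

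$$w_k^m=\big(1-\sqrt{u_k+v_m}\big)_+.\tag{2.2}$$

Taking $u_k\ge1$ deletes $\phi_k$, and taking $v_m\ge1$ deletes $\psi_m$. The entrywise product $w\circ W$ has risk $r(w)$, which is estimated without bias by $\hat r(w)$:

$$r(w)=\|(1-w)\circ A\|^2+\sigma^2\|w\|^2,\qquad \hat r(w)=\|(1-w)\circ W\|^2+\sigma^2\sum_{k,m}(2w_k^m-1).$$

Let $\pi$ be the law under which all $u_k$ and $v_m$ are independent on the grid $\{0,J^{-2},2J^{-2},\dots,1\}$, with mass $J^{-3}$ at each point below 1. Our estimator is

$$\widehat A=\sum_{u,v}\hat\pi(u,v)\,w\circ W,\qquad \hat\pi(u,v)\propto\pi(u,v)\exp\{-\hat r(w)/(8\sigma^2)\}.\tag{2.3}$$

It does not use $p,q,R_1$ or $R_2$.

### 2.2. Two-step procedure and cheaper estimators

In this subsection $J_K=J_M=J$, and the parameter class is $\Theta_1$.

We call $\widehat B$ a *two-step estimator* if

$$\hat b_k^m=h_m\,\mathbf 1\{k\in\widehat K\}\,\breve b_k^m,\tag{2.4}$$

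where $\widehat K$ consists of the rows of $\breve B$ with the largest norms. The size of $\widehat K$ and the scalars $h_m$ may depend arbitrarily on the data.

When $ZZ^\top=nl_ZI$, the procedure of Han and Shin has this form. Its loss is then $l_Z\|B-\breve B\|^2$ plus a constant, so the first step separates over rows. If a nonzero value minimizes the criterion for one row, then zero cannot minimize it for a row of larger norm. The second step rescales each column of the retained rows. This covers global minimizers for arbitrary penalty functions, adaptive weights that decrease with $\|\breve{\mathbf b}_k\|$, any tuning rule, and least squares refitting.

We compare (2.4) with two further estimators. Each is projected onto the unit Hilbert–Schmidt ball at the end.

The *plug-in estimator* $\widehat A_0$ is $\hat w\circ W$. Here $\hat w$ is the filter (2.2) with

$$\hat u_k=\frac{2(\sigma^2/2)^{1/3}}{9\,(\|W_k\|^2-J\sigma^2)_+^{1/2}},$$

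where $W_k$ is the $k$th row of $W$, and with $\hat v_m$ defined likewise from the columns. Given $W$, it takes $O(J^2)$ operations.

The *seeded estimator* $\widehat A_D$ depends on an integer $1\le D\le L$. Put $\tau=\sigma\sqrt{L/D}$ and $s=\lceil\tau^{-2/3}\rceil$.

1. Let $\mathcal L$ be the set of entries of $W$ that exceed $6\sigma\sqrt L$ in absolute value.
2. For each set $T_0$ of $D$ columns, let $\widehat S(T_0)=\{k:\|W_{k,T_0}\|>8\sigma\sqrt L\}$. Define $\widehat T(S_0)$ symmetrically for each set $S_0$ of $D$ rows.
3. The candidate supports are $\mathcal L$ and all sets $\mathcal L\cup(\widehat S(T_0)\times\widehat T(S_0))$ in which both factors have at most $2s$ elements. Choose a candidate $\Omega$ maximizing $\|W_\Omega\|$, and set all other entries of $W$ to zero.

Given $W$, this takes $O(J^{2D+2})$ operations.

## 3. Theory

Let $\mathcal R(\widetilde A,\Theta)$ be the supremum of $\mathbb E\|\widetilde A-A\|^2$ over $A\in\Theta$ and $\mu$. Let $\mathcal R^*(\Theta)$ be its infimum over all estimators. Put $\gamma_1=p/(2-p)$, $\gamma_2=q/(2-q)$, $\gamma=\gamma_1+\gamma_2$, and

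$$e_*=\big(R_1^{2\gamma_1}R_2^{2\gamma_2}\sigma^2/\gamma\big)^{1/(1+\gamma)},\qquad k_*=(R_1^2/e_*)^{\gamma_1},\qquad m_*=(R_2^2/e_*)^{\gamma_2},$$

$$\mathfrak r=\frac{\gamma}{1+\gamma}\,e_*=\frac{\sigma^2k_*m_*}{1+\gamma}.\tag{3.1}$$

The least favorable matrices will be $k_*\times m_*$ blocks of squared norm $e_*$. Limits are taken as $n\to\infty$ with $p,q$ fixed, and the other parameters may depend on $n$. We use the conditions

(C2) $k_*\le J_K$, $m_*\le J_M$ and $\log J=o(\min(k_*,m_*))$,

(C3) the average of the $\lfloor k_*\rfloor$ smallest diagonal entries of $n^{-1}ZZ^\top$ is $(1+o(1))l_Z$.

**Theorem 1.** *Assume (C1). For every design with $l_Z>0$,*

$$\mathcal R(\widehat A,\Theta)\le\mathfrak r+C\sigma^2(k_*+m_*+1)\log J,\tag{3.2}$$

*where $C$ depends only on $p$ and $q$. If (C2) and (C3) also hold, then $\mathcal R^*(\Theta)\sim\mathcal R(\widehat A,\Theta)\sim\mathfrak r$.*

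For fixed radii the rate is $\sigma^{2/(1+\gamma)}$. Its exponent approaches the parametric one as $p,q\to0$, but never reaches it. For $p=q=1$,

$$\mathfrak r=\frac{2^{2/3}}3(R_1R_2\sigma)^{2/3}.$$

Condition (C3) allows decaying covariate spectra, as the following example shows.

**Corollary 2.** *Let $X$ be Gaussian with eigenfunctions $\phi_k$ and eigenvalues $k^{-2}$. Let $J_K=J_M=J=\lfloor n^\theta\rfloor$ with $1/4<\theta<1$, and let (C1) hold with $\nu=\sigma_0^2/J$ for a fixed $\sigma_0>0$. Then*

$$\mathcal R^*(\Theta_1)=(1+o_p(1))\,\frac{2^{2/3}}3\Big(\frac{\sigma_0^2J}n\Big)^{1/3}.$$

The remaining results concern $\Theta_1$ with $J_K=J_M=J$. Here $e_*=(\sigma^2/2)^{1/3}$ and $k_*=m_*=1/e_*$. We use the further conditions

(C4) $ZZ^\top=nl_ZI$,

(C5) $J\to\infty$ and $J^\delta\le\sigma^{-4/3}\le J^{1-\delta}$ for a fixed $\delta\in(0,1/2]$.

Together they imply (C2) and (C3), so the minimax risk is then asymptotic to $\mathfrak r$.

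**Theorem 3.** *Assume (C1), (C4), $J\to\infty$ and $J\ge\sigma^{-4/3}$. For all large $n$, every two-step estimator satisfies*

$$\mathcal R(\widehat B,\Theta_1)\ge\tfrac16\min\{1,\sigma J^{1/4}\}.$$

Under (C5), this exceeds the minimax risk by a factor of order at least $J^{\delta/4}$. If also $J\ge\sigma^{-4}$, no two-step estimator is uniformly consistent, although the minimax risk tends to zero.

**Theorem 4.** *Assume (C1).*

*(a) If $k_*\le J$ and $J\log J=o(\sigma^{-4/3})$, then $\mathcal R(\widehat A_0,\Theta_1)\le(1+o(1))\mathfrak r$.*

*(b) Under (C5), for all large $n$ and all integers $1\le D\le\log J$,*

$$\mathcal R(\widehat A_D,\Theta_1)\le C(\sigma^2\log J/D)^{1/3},$$

*where $C$ is an absolute constant.*

An estimator has *coordinate degree at most $\Delta$* if each of its entries is a finite sum of functions, each depending on at most $\Delta$ entries of $\breve B$. These functions must be square integrable under every $A\in\Theta_1$. Degree 1 includes entrywise thresholding at fixed levels. Degree $D^2$ includes all polynomials of degree $D^2$ and all sums of square integrable functions of $D\times D$ submatrices.

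**Theorem 5.** *Assume (C1), (C4) and (C5). For all large $n$ and all integers $1\le D\le\log J$, every estimator $\widetilde A$ of coordinate degree at most $D^2$ satisfies*

$$\mathcal R(\widetilde A,\Theta_1)\ge\tfrac1{32}(\delta\sigma^2\log J/D)^{1/3}.$$

Under these conditions, no estimator of coordinate degree $o(\log^2J)$ attains the minimax rate. The seeded estimator with $D=\lfloor\log J\rfloor$ attains it in quasi-polynomial time.

## 4. Proofs

Below, $C$ denotes a constant that may change from line to line and depends at most on $p$ and $q$.

### 4.1. Proofs of Theorem 1 and Corollary 2

*An oracle filter.* Fix $A\in\Theta$ and put

$$x_k=(k_*\|\mathbf a_k\|^2/e_*)^{p/2},\qquad y_m=(m_*\|\mathbf a^m\|^2/e_*)^{q/2}.$$

Since $R_1^p=k_*^{1-p/2}e_*^{p/2}$, we have $\sum_kx_k\le k_*$. Similarly $\sum_my_m\le m_*$. Let $t_*=\gamma/(1+\gamma)$ and $c_j=t_*^2\gamma_j/\gamma$. Take $w$ as in (2.2) with

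$$u_k=c_1x_k^{-1/\gamma_1},\qquad v_m=c_2y_m^{-1/\gamma_2},$$

using the value $\infty$ for zero rows and columns.

We have $(1-w_k^m)^2\le u_k+v_m$. For nonzero rows $u_k\|\mathbf a_k\|^2=c_1e_*x_k/k_*$, and similarly for columns. Hence

$$\|(1-w)\circ A\|^2\le(c_1+c_2)e_*=t_*^2e_*.\tag{4.1}$$

For the variance, put $t=\sqrt{u_k+v_m}$. The weighted arithmetic–geometric mean inequality gives

$$(x_ky_m)^{-1}=(u_k/c_1)^{\gamma_1}(v_m/c_2)^{\gamma_2}\le(t/t_*)^{2\gamma}.$$

The function $(1-t)_+t^\gamma$ is maximal at $t_*$, so $(w_k^m)^2\le x_ky_m/(1+\gamma)^2$. Summing and using (3.1), we obtain

$$r(w)\le\frac{\gamma^2e_*}{(1+\gamma)^2}+\frac{\sigma^2k_*m_*}{(1+\gamma)^2}=\mathfrak r.\tag{4.2}$$

*Discretization.* At most $c_1^{-\gamma_1}k_*$ rows have $u_k<1$, and at most $c_2^{-\gamma_2}m_*$ columns have $v_m<1$. Round $\min(u_k,1)$ and $\min(v_m,1)$ down to the grid. Call the results $\tilde u,\tilde v$, with filter $\tilde w$.

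Rounding does not increase the bias. It changes $w$ only on the rows and columns just counted, and there $(\tilde w_k^m)^2\le(w_k^m)^2+3/J$. Consequently

$$r(\tilde w)\le\mathfrak r+C\sigma^2k_*,\qquad \log\{1/\pi(\tilde u,\tilde v)\}\le C(k_*+m_*+1)L.\tag{4.3}$$

*Aggregation.* We recall the argument of Dalalyan and Salmon (2012). Let $\bar w$ be the mean of $w$ under $\hat\pi$. For an entry $e$,

$$W_e\frac{\partial\bar w_e}{\partial W_e}=-\frac{W_e^2}{4\sigma^2}\operatorname{Cov}_{\hat\pi}\big(w_e,(1-w_e)^2\big)\le\frac{W_e^2}{2\sigma^2}\operatorname{Var}_{\hat\pi}(w_e),$$

because $(1-w)^2$ is 2-Lipschitz on $[0,1]$. Also

$$\|W-\widehat A\|^2=\sum\hat\pi\,\|(1-w)\circ W\|^2-\sum_eW_e^2\operatorname{Var}_{\hat\pi}(w_e).$$

Stein's unbiased risk estimate for $\widehat A$ is therefore at most $\sum\hat\pi\,\hat r(w)$. The law $\hat\pi$ minimizes the mean of $\hat r$ plus $8\sigma^2$ times the Kullback–Leibler divergence from $\pi$. Comparing with a point mass gives

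$$\mathbb E\|\widehat A-A\|^2\le r(\tilde w)+8\sigma^2\log\{1/\pi(\tilde u,\tilde v)\}.$$

With (4.3), this proves (3.2). Under (C2), the remainder in (3.2) is $o(\mathfrak r)$.

*Lower bound.* Fix $\mu=0$. Let $S$ be the set of $\lfloor k_*\rfloor$ rows in (C3), and let $T$ be any set of $\lfloor m_*\rfloor$ columns. Let $\mathcal B$ consist of the matrices supported on $S\times T$ with $\|A\|^2\le e_*$. By concavity, such a matrix satisfies

$$\sum_k\|\mathbf a_k\|^p\le k_*^{1-p/2}e_*^{p/2}=R_1^p.$$

The column constraint holds in the same way, so $\mathcal B\subset\Theta$. When bounding $\mathcal R^*(\mathcal B)$, we may restrict attention to estimators with values in the convex set $\mathcal B$.

Fix $\eta\in(0,1)$. Give the entries in $S\times T$ independent $N(0,\omega)$ priors, where $\omega=(1-\eta)\sigma^2/\gamma$. Each column has posterior covariance $\{\omega^{-1}I+\nu^{-1}(ZZ^\top)_{SS}\}^{-1}$. Jensen's inequality for its eigenvalues and (C3) show that the Bayes risk is at least

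$$\frac{|S||T|}{\omega^{-1}+(1+o(1))\sigma^{-2}}\sim\frac{\sigma^2k_*m_*}{1+\gamma/(1-\eta)}.$$

Under the prior, $\|A\|^2/e_*\to1-\eta$ in $L^2$. The event $A\notin\mathcal B$ thus contributes at most $4\mathbb E[\|A\|^2\mathbf 1\{\|A\|^2>e_*\}]=o(e_*)$ to the average risk. Letting $\eta\to0$ gives $\mathcal R^*(\Theta)\ge(1-o(1))\mathfrak r$. ∎

For Corollary 2, write $n^{-1}ZZ^\top=\Lambda^{1/2}\widehat I\Lambda^{1/2}$ with $\Lambda=\operatorname{diag}(k^{-2})$. Here $\widehat I$ is a standard Gaussian sample covariance matrix. Since $J=o(n)$, it satisfies $\|\widehat I-I\|_{\rm op}=o_p(1)$. Hence $l_Z=(1+o_p(1))J^{-2}$, and $k_*$ has order $n^{(1-\theta)/3}=o(J)$. Condition (C2) holds in probability, and so does (C3), as the last $\lfloor k_*\rfloor$ rows show. Theorem 1 applies. ∎

### 4.2. Proof of Theorem 3

Let $s=\lceil\sigma^{-1}J^{-1/4}\rceil$, so that $s\le\lceil\sqrt J\rceil$. Let $A$ equal $s^{-3/2}$ on the leading $s\times s$ block and zero elsewhere. Then $A\in\Theta_1$, and each nonzero row or column has squared norm $s^{-2}\le\sigma^2\sqrt J$. Put

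$$K_0=\{k:\|\breve{\mathbf b}_k\|^2>\sigma^2(J+8\sqrt J)\}.$$

Both $\widehat K$ and $K_0$ consist of rows of largest norm, so one contains the other.

For $k\le s$, the variable $\|\breve{\mathbf b}_k\|^2/\sigma^2$ has mean at most $J+\sqrt J$ and variance at most $6J$. Thus $P(k\in K_0)<1/8$. With probability at least $3/4$, the set $K_0$ contains at most half of the nonzero rows. On that event, $\widehat K\subset K_0$ implies a loss of at least $1/(2s)$.

Suppose instead that $\widehat K\supset K_0$. For $m\le s$, put

$$N_m=\sum_{k>s,\ k\in K_0}(\breve b_k^m)^2,\qquad T_m=\sum_{k\le s}(\breve b_k^m)^2.$$

Whatever the value of $h_m$, the loss in column $m$ is at least

$$h_m^2N_m+\big(s^{-1}-|h_m|T_m^{1/2}\big)_+^2\ge s^{-2}\frac{N_m}{N_m+T_m}.$$

The variable $N_m/\sigma^2$ is a sum of $J-s$ independent terms of variance at most 3. By symmetry among the columns, each term has mean at least $P(\chi_J^2>J+8\sqrt J)$. This probability has a positive limit. On the other hand, $\mathbb ET_m/\sigma^2\le s+\sqrt J=o(J)$.

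It follows that $\mathbb E\{T_m/(N_m+T_m)\}\to0$, uniformly in $m$. The column bounds therefore sum to at least $1/(2s)$ with probability tending to one.

Combining the two cases, the loss is at least $1/(2s)$ with probability at least $2/3$ for large $n$. Finally, $s\le2\max\{1,\sigma^{-1}J^{-1/4}\}$. ∎

### 4.3. Proof of Theorem 4

Every $A\in\Theta_1$ has $\|A\|\le1$. The final projection therefore cannot increase the loss, and it bounds the loss by 4.

*Part (a).* The oracle filter of Section 4.1 now has $u_k=2e_*/(9\|\mathbf a_k\|)$. Put $\hat\rho_k=(\|W_k\|^2-J\sigma^2)_+^{1/2}$. Gaussian and chi-square tail bounds show that, outside an event of probability $O(J^{-2})$,

$$\big|\hat\rho_k^2-\|\mathbf a_k\|^2\big|\le C\sigma^2\sqrt{JL}+C\sigma\|\mathbf a_k\|\sqrt L$$

for every row, and likewise for every column. This implies

$$\big|\hat\rho_k-\|\mathbf a_k\|\big|\le C\sigma(JL)^{1/4}=:\eta e_*,\qquad \eta\to0.$$

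Let $S$ and $T$ contain the rows and columns of $A$ with norm at least $e_*/9$. Each has at most $9k_*$ elements. For large $n$, both $w$ and $\hat w$ vanish outside $S\times T$. Inside it, $\hat u_k/u_k$ and $\hat v_m/v_m$ are $1+O(\eta)$, so $|\hat w_k^m-w_k^m|\le C\eta(1-w_k^m)$. Hence

$$\|(\hat w-w)\circ W\|\le C\eta\big(\|(1-w)\circ A\|+\sigma\|\xi_{S\times T}\|\big).$$

The right side has second moment $O(\eta^2\mathfrak r)$ by (4.1) and (3.1). The exceptional event contributes $O(J^{-2})=o(\mathfrak r)$, because $k_*\le J$. Now apply (4.2).

*Part (b).* By (C5), for large $n$ we have $L\le s\le J/2$ and $1\le s^3\tau^2\le8$. Let $S$ and $T$ be the $s$ largest rows and columns of $A$. The other rows have norms at most $1/s$, so their squared norms sum to at most $1/s$. The same holds for columns. Let $A'$ retain only those entries of $A$ in $S\times T$ that are at most $9\sigma\sqrt L$ in absolute value.

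We first find good seeds. Choose $T_0$ uniformly among the subsets of $T$ of size $D$. For $k\in S$, the variable $V_k=\|A'_{k,T_0}\|^2$ has mean $\bar V_k=D\|\mathbf a'_k\|^2/s$ and variance at most $81\sigma^2L\bar V_k$. We claim that

$$\bar V_k\,P(V_k\le144\sigma^2L)\le324\sigma^2L.$$

This is trivial when $\bar V_k<288\sigma^2L$, and otherwise follows from Chebyshev's inequality. Summing over $k$,

$$\mathbb E\sum_{k\in S}\|\mathbf a_k'\|^2\mathbf 1\{V_k\le144\sigma^2L\}\le324s^2\tau^2\le C/s.\tag{4.4}$$

Also, the expected number of rows outside $S$ with $\|A_{k,T_0}\|^2>16\sigma^2L$ is at most

$$\frac{D/s^2}{16\sigma^2L}=\frac1{16s^2\tau^2}\le\frac s{16}.$$

By Markov's inequality, some deterministic $T_0$ makes the sum in (4.4) at most $C/s$ and makes this number at most $s$. Choose $S_0\subset S$ in the same way. These sets depend only on $A$.

Outside an event of probability $O(J^{-2})$, all entries of $\xi$ are bounded by $3\sqrt L$, and all vectors $\xi_{k,T_0}$ and $\xi_{S_0,m}$ have norm at most $4\sqrt L$. Then the following hold.

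- The set $\widehat S(T_0)$ has at most $2s$ elements and contains every $k\in S$ with $V_k>144\sigma^2L$. The analogous statement holds for $\widehat T(S_0)$.
- The set $\mathcal L$ contains all entries with $|a_k^m|>9\sigma\sqrt L$, and lies in $\mathcal L^+=\{(k,m):|a_k^m|>3\sigma\sqrt L\}$.

The corresponding candidate $\Omega_0$ therefore satisfies $\|A_{\Omega_0^c}\|^2\le C/s$. Every candidate $\Omega$ satisfies $\sigma\|\xi_\Omega\|\le G$, where

$$G^2=\sigma^2\|\xi_{\mathcal L^+}\|^2+\sigma^2\max_{|S'|=|T'|=2s}\|\xi_{S'\times T'}\|^2.$$

We have $|\mathcal L^+|\le s^2+2/(9s\sigma^2L)$, and the maximum is over at most $J^{4s}$ chi-square variables. Hence $\mathbb EG^2\le C\sigma^2(s^2+sL)+C/s\le C/s$.

The chosen candidate $\widehat\Omega$ satisfies $\|W_{\Omega_0\setminus\widehat\Omega}\|\le\|W_{\widehat\Omega\setminus\Omega_0}\|$. Thus $\|A_{\Omega_0\setminus\widehat\Omega}\|\le\|A_{\Omega_0^c}\|+2G$, and

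$$\|W_{\widehat\Omega}-A\|\le2\|A_{\Omega_0^c}\|+3G.$$

The risk is at most $C/s+O(J^{-2})\le C\tau^{2/3}$. ∎

### 4.4. Proof of Theorem 5

If $D>\delta L/4$, the claim follows from Theorem 1, since $2^{2/3}/3>1/2$. Assume that $D\le\delta L/4$.

*The prior.* Put

$$\beta^2=\delta L/D,\qquad s=\lfloor(\beta\sigma)^{-2/3}\rfloor,\qquad N=\lfloor J/s\rfloor.$$

By (C5), for large $n$ we have $s\ge(\beta\sigma)^{-2/3}/2$ and $s^2\le\delta^{-2/3}J^{1-\delta}$.

Form $s$ disjoint groups of $N$ rows and $s$ disjoint groups of $N$ columns. Independently, each group is *idle* with probability $1/2$, and otherwise marks one of its members uniformly at random. Where a marked row meets a marked column, set $a_k^m=\pm\beta\sigma$ with an independent fair sign. Set all other entries to zero. Since $s^{3/2}\beta\sigma\le1$, this prior is supported on $\Theta_1$.

Entries outside the groups are independent noise. We may average them out of the estimator, which increases neither its Bayes risk nor its degree. Write $y=\breve B/\sigma$. Fix an entry inside the groups, and let $\vartheta$ be the corresponding entry of $A/\sigma$. Call its row group and column group the *roots*. Then $\mathbb E\vartheta^2=\beta^2/(4N^2)$.

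We will construct a random variable $\Psi$ such that

$$\mathbb E(f\Psi)=\mathbb E(f\vartheta)\quad\text{for every $f$ of coordinate degree at most }D^2,\tag{4.5}$$

$$\mathbb E\Psi^2\le\tfrac12\mathbb E\vartheta^2.\tag{4.6}$$

These give $\mathbb E(f-\vartheta)^2\ge\mathbb E\vartheta^2-\mathbb E\Psi^2\ge\beta^2/(8N^2)$. Summing over the $(sN)^2$ entries yields a Bayes risk of at least $s^2\beta^2\sigma^2/8\ge(\beta\sigma)^{2/3}/32$, as claimed.

*Construction.* Let $\mathbb Q$ be the law under which all entries of $y$ are independent standard normal. For a set $V$ of groups, let $y_V$ consist of the entries whose row group and column group both belong to $V$. Let $\Lambda_V$ be the marginal density of $y_V$ relative to $\mathbb Q$, equal to 1 if $y_V$ is empty. Put $\Gamma_V=\mathbb E(\vartheta\mid y_V)\Lambda_V$. Define functions $h_V$ of $y_V$ recursively by

$$\Gamma_V=\sum_{U\subseteq V}h_U\Lambda_{V\setminus U}.\tag{4.7}$$

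By sign symmetry, $\Gamma_V=0$ unless $V$ contains both roots. By induction, the same holds for $h_V$.

For a group $g$, let $\mathbb Q_g$ integrate out, under $\mathbb Q$, all entries in the rows or columns of $g$. Then $\mathbb Q_g\Lambda_V=\Lambda_{V\setminus g}$ and $\mathbb Q_g\Gamma_V=\Gamma_{V\setminus g}$. We claim that

$$\mathbb Q_gh_V=0\qquad(g\in V).\tag{4.8}$$

To see this, apply $\mathbb Q_g$ to (4.7). By induction, the terms with $g\in U\ne V$ vanish. The terms with $g\notin U$ sum to $\Gamma_{V\setminus g}$, which cancels the left side. This proves (4.8).

Every function in $L^2(\mathbb Q)$ has an orthogonal Hoeffding decomposition indexed by sets of entries. Let an overline denote projection onto the components involving at most $D^2$ entries. This projection commutes with every $\mathbb Q_g$. If $f_1$ and $f_2$ depend on disjoint entries, then

$$\|\overline{f_1f_2}\|_{\mathbb Q}\le\|\bar f_1\|_{\mathbb Q}\|\bar f_2\|_{\mathbb Q}.\tag{4.9}$$

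Define

$$\Psi=\sum_{|U|\le2D^2}2^{|U|}\,\mathbf 1\{\text{all groups in $U$ are idle}\}\,\bar h_U.$$

*Proof of (4.5).* It suffices to take a square integrable $f$ that depends on at most $D^2$ entries. It is then a function of some $y_V$ with $|V|\le2D^2$. It belongs to $L^2(\mathbb Q)$, since all groups are idle with positive probability.

Condition on the groups in $U$ being idle. The entries touching $U$ are then independent standard normal variables. They are independent of the other entries, whose law is unchanged.

If $U\not\subseteq V$, the contribution of $U$ to $\mathbb E(f\Psi)$ vanishes by (4.8). If $U\subseteq V$, the contribution is

$$\mathbb E_{\mathbb Q}(f\bar h_U\Lambda_{V\setminus U})=\mathbb E_{\mathbb Q}(fh_U\Lambda_{V\setminus U}).$$

The equality holds because every component of $(h_U-\bar h_U)\Lambda_{V\setminus U}$ involves more than $D^2$ entries. Summing over $U$ and using (4.7) gives $\mathbb E_{\mathbb Q}(f\Gamma_V)=\mathbb E(f\vartheta)$.

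*Proof of (4.6).* Conditioning on $U\cup U'$ being idle and using (4.8) shows that distinct terms of $\Psi$ are orthogonal. Hence

$$\mathbb E\Psi^2=\sum_{|U|\le2D^2}2^{|U|}\|\bar h_U\|_{\mathbb Q}^2.\tag{4.10}$$

Put $\Pi_V=\prod_{g\in V}(I-\mathbb Q_g)$, $d=|V|$ and $\kappa^2=e^{\beta^2D/2+D}/N$. We first show that

$$\|\overline{\Pi_V\Lambda_V}\|_{\mathbb Q}\le\kappa^d,\qquad \|\overline{\Pi_V\Gamma_V}\|_{\mathbb Q}\le\beta N^{-1}\kappa^d.\tag{4.11}$$

Call a pair consisting of a row group and a column group in $V$ an *edge*. Given the marks, the likelihood ratio of $y_V$ is $\prod_e(1+\ell_e)$. Here $\ell_e=0$ if an endpoint of $e$ is idle. Otherwise $\ell_e=e^{-\beta^2/2}\cosh(\beta y_e)-1$, where $y_e$ is the marked entry. Under $\mathbb Q$, the latter variable has mean zero and variance $\cosh\beta^2-1\le e^{\beta^2}$.

Expand the product and average over the marks. Applying $\Pi_V$ and the overline retains exactly the edge sets $F$ that cover $V$ and have $|F|\le D^2$. Such sets satisfy

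$$|F|\le\min(D^2,d^2/4)\le Dd/2.$$

Their number is at most $e^{Dd}$. Indeed, it is at most $2^{d^2/4}$ when $d\le2D$, and at most $\{ed^2/(4D^2)\}^{D^2}$ when $d>2D$.

Compute the squared norm using two independent markings. Distinct edge sets are orthogonal. An edge set contributes only if the two markings mark the same member of every group in $V$, which has probability $(4N)^{-d}$. The squared norm is thus at most $N^{-d}e^{Dd}e^{\beta^2Dd/2}=\kappa^{2d}$.

For $\Gamma_V$, the factor of the root edge is replaced by $\beta e^{-\beta^2/2}\sinh(\beta y_e)$, times the indicator that the target entry is marked. The sinh term has mean zero and second moment at most $\beta^2e^{\beta^2}$. Both markings must now mark the target row and the target column. This supplies a further factor $N^{-2}$ in the squared norm, and proves (4.11).

Applying $\Pi_V$ to (4.7) and using (4.8) gives

$$h_V=\Pi_V\Gamma_V-\sum_{U\subsetneq V}h_U\,\Pi_{V\setminus U}\Lambda_{V\setminus U}.$$

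By (4.9), (4.11) and induction on $d$,

$$\|\bar h_V\|_{\mathbb Q}\le\beta N^{-1}d!\,(2\kappa)^d.$$

The induction step uses

$$1+\sum_{j<d}\binom djj!\,2^j\le1+(e^{1/2}-1)d!\,2^d\le d!\,2^d\qquad(d\ge2),$$

while $h_V=0$ for $d<2$.

At most $(2s)^{d-2}$ sets of size $d$ contain both roots, and $d!\le(2D^2)^d$ in the range of (4.10). Therefore

$$\mathbb E\Psi^2\le\frac{\beta^2}{4N^2s^2}\sum_{d\ge2}(64D^4s\kappa^2)^d.$$

Finally, $\kappa^2\le2sJ^{3\delta/4-1}$, so

$$64D^4s\kappa^2\le128\,\delta^{-2/3}L^4J^{-\delta/4}\to0.$$

This proves (4.6) for large $n$. ∎

## 5. Discussion

Bounding both the row norms and the column norms leads to a Pinsker-type minimax constant, even though the important basis functions are unknown. On $\Theta_1$, the row and column norms of the pilot estimator suffice to attain it when $J\log J=o(\sigma^{-4/3})$. Under (C4) and (C5), row-then-column selection loses a polynomial factor, and recovering the last logarithmic factor requires coordinate degree of order at least $\log^2J$.

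The lower bounds use white noise scores, and we do not claim them for a fixed noise covariance with a rapidly decaying spectrum. Theorem 3 concerns the two-step procedure and does not cover the joint criterion with arbitrary data-driven weights. Theorem 5 is unconditional for its class of estimators, but it is not a lower bound for all polynomial-time algorithms, and we do not assert that the seeded estimator belongs to that class. The exact constant for colored noise remains open.

## Selected references

ALON, N., KRIVELEVICH, M. and SUDAKOV, B. (1998). Finding a large hidden clique in a random graph. *Random Structures and Algorithms*, **13** 457–466.

DALALYAN, A. S. and SALMON, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *The Annals of Statistics*, **40** 2327–2355.

DING, Y., KUNISKY, D., WEIN, A. S. and BANDEIRA, A. S. (2024). Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, **24** 865–914.

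DONOHO, D. L. and JOHNSTONE, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields*, **99** 277–303.

HAN, K. and SHIN, H. Functional linear regression for functional response via sparse basis selection.

KLOPP, O. and TSYBAKOV, A. B. (2015). Estimation of matrices with row sparsity. arXiv:1509.00319.

KUNISKY, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv preprint.

LEUNG, G. and BARRON, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, **52** 3396–3410.

LI, Z., ZHANG, Y. and YIN, J. (2022). Minimax rates for high-dimensional double sparse structure over $\ell_u(\ell_q)$-balls. arXiv:2207.11888.

LITTLEWOOD, J. E. (1930). On bounded bilinear forms in an infinite number of variables. *The Quarterly Journal of Mathematics*, **1** 164–174.

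LOUNICI, K., PONTIL, M., VAN DE GEER, S. and TSYBAKOV, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *The Annals of Statistics*, **39** 2164–2204.

MA, Z., MA, Z. and SUN, T. (2014). Adaptive estimation in two-way sparse reduced-rank regression. arXiv:1403.1922.

MA, Z. and WU, Y. (2015a). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. *IEEE Transactions on Information Theory*, **61** 6939–6956.

MA, Z. and WU, Y. (2015b). Computational barriers in minimax submatrix detection. *The Annals of Statistics*, **43** 1089–1116.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, **16** 120–133.

SCHRAMM, T. and WEIN, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, **50** 1833–1858.

SOHN, Y. and WEIN, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *Proceedings of the 57th ACM Symposium on Theory of Computing*.

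YANG, D., MA, Z. and BUJA, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. *Journal of Machine Learning Research*, **17**.
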